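\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Weighted Likelihood Based on Score Depths:\\ When Full Efficiency Survives Contamination in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much contamination a fully efficient estimator can tolerate in a general parametric model whose number of parameters $q=o(n)$ may grow with the sample size $n$. The only regularity assumption is differentiability in quadratic mean at the scale $\sqrt{q/n}$. A fraction $\eps$ of the data is replaced arbitrarily, and the model may be wrong by a negligible Hellinger distance. We give two conditions on the law of the score which together are necessary and sufficient for the Cram\'er--Rao risk $q/n$ to remain attainable. They always hold with $O(q)$ outliers. In standard models they hold exactly when there are $o(\sqrt{nq})$ outliers, whereas linear estimators with a bounded influence function tolerate only $o(\sqrt n)$. We also find the exact loss of efficiency. In nondegenerate models and away from a critical scale, the outliers destroy the information in the observations whose standardized score is longer than $q/(\eps\sqrt n)$, and cost nothing else. Beran's minimax theorem for Hellinger neighborhoods is extended to growing dimension as well. The bounds are attained by a weighted likelihood estimator built from smoothed half-space counts of the scores.
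\end{abstract}

\section{Introduction}

Minimum disparity and weighted likelihood methods \citep{beran77,lindsay,markatou} seek robustness at no cost in efficiency. They rely on a density estimate, which confines them to low dimensions. \citet{abbk} replace densities by half-space depths, aiming at a generic method that needs no smoothing and remains valid as the dimension grows. Their limit theorems treat a fixed number of parameters and uncontaminated data, and robustness is assessed separately by the breakdown point. This leaves a basic question open. Can an estimator be fully efficient \emph{while the outliers are present}, and how many outliers can there be?

For a fixed model, the answer comes from the theory of shrinking neighborhoods \citep{beran81,rieder}. In growing dimension, maximum likelihood has been analyzed under higher order smoothness and moment conditions \citep{portnoy,spokoiny}. The robust estimators of \citet{cgr} and \citet{bb} have optimal or nearly optimal rates, but their risk bounds do not have the efficient constant.

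The closest results concern Gaussian linear problems. For a $p$-variate normal mean with identity covariance, \citet{dm} obtain efficiency when $\eps^2\log(1/\eps)=o(p/n)$, and they identify $\eps^2=o(p/n)$ as necessary. \citet{cdmm} approximate the uncorrupted sample mean and least squares estimator from corrupted Gaussian data, and \citet{ikms} give related lower bounds. We know of no criterion for general models.

Our goal is to provide one, for arbitrary sample spaces and under a first order differentiability assumption alone. As a special case it closes the logarithmic gap above. For the normal model with unknown mean and covariance, the threshold is $\eps=o(p/\sqrt n)$.

Section~\ref{sec:wlee} formulates the problem and Section~\ref{sec:depth} defines the estimator. The main theorems are in Section~\ref{sec:asy}, and the finite sample bound behind them is in Section~\ref{sec:finite}. Section~\ref{sec:ex} treats three examples and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}.

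\section{Weighted Likelihood under Contamination}\label{sec:wlee}

Let $\{F_\theta:\theta\in\Theta\subset\mathbb R^q\}$ be a dominated model. The model, its sample space and $q$ may all depend on $n$. Fix a starting value $\tilde\theta$ and write $F=F_{\tilde\theta}$. Suppose that the score $u(x;\tilde\theta)$ has mean zero and nonsingular covariance $I(\tilde\theta)$ under $F$. Put
\[
Z(x)=I(\tilde\theta)^{-1/2}u(x;\tilde\theta),\qquad t=I(\tilde\theta)^{1/2}(\theta-\tilde\theta),\qquad r=\sqrt{q/n},
\]
and index the model by $t$. We write $G[h]=\int h\,dG$ and $\|h\|^2=F[h^2]$, and $|\cdot|$ is the Euclidean norm. Densities are denoted by lower case letters. The Hellinger distance is normalized by $H^2(G,F)=4\int(\sqrt g-\sqrt f)^2$, so that $H(F_t,F)\approx|t|$. The Cram\'er--Rao risk for $t$ is $r^2$.

Let $0\le\eps<1$. We call $Y_1,\dots,Y_n$ an \emph{$\eps$-corruption of $G$} if it is defined jointly with an i.i.d.\ sample $X_1,\dots,X_n$ from $G$ and
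\[
\E\,\#\{i:Y_i\ne X_i\}\le\eps n .
\]
This covers samples from Huber's mixtures $(1-\eps)G+\eps Q$, samples from any law within total variation $\eps$ of $G$, and an adversary who sees the data. For a given sequence $\eps=\eps_n$, define
\[
R_n(\hat t;M,\rho)=\sup\ \E\min\big\{|\hat t-t|^2/r^2,\ 4M^2\big\}.
\]
The supremum is over $|t|\le Mr$, over $G$ with $H(G,F_t)\le\rho r$, and over $\eps$-corruptions of $G$. The local asymptotic risk along a sequence $\rho_n$ is
\[
R(\hat t;\rho_n)=\lim_{M\to\infty}\limsup_{n\to\infty}R_n(\hat t;M,\rho_n).
\]
Full efficiency means $R\le1$.

Weighting each score by a function of that observation alone leads, after one scoring step, to an estimator $n^{-1}\sum_i h(Y_i)$ with $F[h]=0$ and $F[hZ^\top]=I_q$. Then $q=F[h^\top Z]\le\sqrt q\sup|h|$. Outliers can therefore cause a bias $\eps\sqrt q$ \citep[cf.][]{hs}, which is negligible only if $\eps=o(n^{-1/2})$.

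The sample half-space depth of an observation does not help in high dimension. If $\log n=o(p)$, a standard normal sample satisfies $X_i^\top X_j<|X_i|^2$ for all $i\neq j$ with probability tending to one. Every observation then has sample depth $1/n$.

\section{Depth Based Residuals for the Scores}\label{sec:depth}

We keep the comparison of sample and model half-space probabilities from \citet{abbk}, with two changes. The half-spaces lie in the space of scores, and the comparison is made in each direction before optimizing over directions.

For a tuning constant $\tau>0$, let $\psi(x)=\tau\tanh(x/\tau)$ and $\Psi(x)=\int_0^x\psi$. For $|v|\le1$ define the residual
\[
D(v;t)=\frac1n\sum_{i=1}^n\psi\big(v^\top Z(Y_i)\big)-F\big[\psi(v^\top Z)(1+t^\top Z)\big].
\]
Here $(1+t^\top Z)\,dF$ is the linearized model. As $\tau\downarrow0$, and in the absence of ties, $D/(2\tau)$ tends to the difference between the sample and model masses of $\{v^\top Z>0\}$. The estimator $\hat t_\tau$ is any measurable minimizer of
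\[
\Upsilon(t)=\max_{|v|\le1}\big\{D(v;t)-rF[\Psi(v^\top Z)]\big\}.
\]
The function $\Upsilon$ is convex. Taking $v=-t/|t|$ shows that it is coercive, so a minimizer exists.

Suppose that at $t=\hat t_\tau$ every maximizing $v$ has $|v|<1$. Then $\hat t_\tau$ solves the centered one-step weighted likelihood equation
\begin{equation}\label{eq:wlee}
\frac1n\sum_{i=1}^n w(Y_i)Z(Y_i)=F\big[wZ(1+t^\top Z)\big],\qquad w=\int\psi'(v^\top Z)\,d\nu(v)\in(0,1],
\end{equation}
for a probability measure $\nu$ on the maximizers. Indeed, the subdifferential of a maximum of affine functions over a compact set is the convex hull of the active slopes. Hence some $\nu$ satisfies $\int F[\psi(v^\top Z)Z]\,d\nu=0$. At an interior maximizer, $\nabla_vD(v;t)=rF[\psi(v^\top Z)Z]$. Integrating this identity against $\nu$ gives \eqref{eq:wlee}.

\begin{remark}[Origins of the construction]
Half-space depth of scores appears in \citet{mizera}, and sigmoid smoothing of depth in \citet{glyz}. The min--max form follows \citet{ac} and $\rho$-estimation \citep{bb}. Linearization at a starting value is Le Cam's device.
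\end{remark}

\section{Asymptotics}\label{sec:asy}

We make two assumptions.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $q/n\to0$.
\item For every $M$, the ball $|t|\le Mr$ eventually lies in the parameter space, and
\[
\omega_n(M)=\frac1r\sup_{|t|\le Mr}\Big(\int\big\{2(\sqrt{f_t}-\sqrt f)-t^\top Z\sqrt f\big\}^2\Big)^{1/2}\to0 .
\]
\end{enumerate}
For a fixed model, (A2) is differentiability in quadratic mean. The answer depends on three functions of the law of the score:
\begin{gather*}
\Lambda(\tau)=\frac1qF\big[|Z|^2\one\{|Z|>\tau\sqrt q\}\big],\qquad
\Lambda^*(\tau)=\sup_{|v|=1}F\big[(v^\top Z)^2\one\{|v^\top Z|>\tau\}\big],\\
\gamma(\tau)=\inf_{|v|=1}F\big[\min\{(v^\top Z)^2,\ \tau|v^\top Z|\}\big].
\end{gather*}
The relevant scale is $T=\min\{r/\eps,\,1/r\}$. Consider the following conditions.
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item $\Lambda(\delta T)\to0$ for every $\delta>0$.
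\item $\gamma(\delta_nT)/\delta_n\to\infty$ for every positive sequence $\delta_n\to0$.
\item $\Lambda^*(\delta T)\to0$ for every $\delta>0$.
\end{enumerate}
Condition (C1) says that long scores carry a negligible share of the total information. Condition (C2) says that the outliers cannot conceal a shift of order $r$ in any direction. By Lemma~\ref{lem:tails}, (C3) implies both.

\begin{theorem}[Criterion for full efficiency]\label{thm:main}
Under (A1)--(A2), the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $\rho_n\to0$, some estimator has $R(\hat t;\rho_n)\le1$.
\item For every $\rho_n\to0$, there are $\tau_n$ with $R(\hat t_{\tau_n};\rho_n)\le1$.
\item Conditions (C1) and (C2) hold.
\end{enumerate}
\end{theorem}

\begin{theorem}[Hellinger neighborhoods]\label{thm:beran}
Assume (A1)--(A2) and fix $\rho>0$. Every estimator has $R(\hat t;\rho)\ge1+\rho^2$. Equality is attainable if and only if (C3) holds, and it is then attained by $\hat t_{\tau_n}$ for suitable $\tau_n$.
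\end{theorem}

\begin{theorem}[Exact loss of efficiency]\label{thm:exact}
Assume (A1)--(A2), $r^2\le\eps=o(r)$ and $\liminf_n\inf_{|v|=1}F[|v^\top Z|]>0$. Suppose that
\begin{equation}\label{eq:gap}
\Lambda(\delta T)-\Lambda(T/\delta)\to0\qquad\text{for every }\delta\in(0,1).
\end{equation}
Put
\[
J=F\Big[ZZ^\top\one\Big\{|Z|\le\frac{q}{\eps\sqrt n}\Big\}\Big],
\]
and suppose that $q^{-1}\tr J^{-1}\to V$. For every $\rho_n\to0$, some estimator has $R(\hat t;\rho_n)\le V$. If $\rho_n\to0$ slowly enough, every estimator has $R(\hat t;\rho_n)\ge V$.
\end{theorem}

Condition \eqref{eq:gap} only excludes a positive share of the information being carried by scores whose length is comparable to the cutoff. The lower bounds in all three theorems use only Huber mixtures. The conclusions are therefore the same for random and for adversarial outliers.

\begin{remark}[Number of outliers]
By Lemma~\ref{lem:tails}, (C3) holds whenever $\eps n=O(q)$. In particular, the minimax theorem of \citet{beran81} holds, for quadratic loss, in growing dimension under (A1)--(A2) alone. Since $\Lambda(\tau)\ge1-\tau^2$, condition (C1) forces $T\to\infty$, that is, $\eps n=o(\sqrt{nq})$. If the variables $(v^\top Z)^2$ are uniformly integrable over $n$ and unit vectors $v$, then $T\to\infty$ implies (C3). In such models $\eps n=o(\sqrt{nq})$ is necessary and sufficient.
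\end{remark}

\begin{remark}[Role of $\rho_n$]
The upper bounds include $\rho_n=0$. Some allowance is needed in the lower bounds, because (A2) determines the model only up to Hellinger distance $o(r)$. For instance, when $q\to\infty$ it permits each observation to reveal $\theta$ to high accuracy with probability $\sqrt q/n$. Corollary~\ref{cor:exp} dispenses with the allowance for a class of smooth models.
\end{remark}

\section{Finite Sample Bound}\label{sec:finite}

The next result assumes no model. It holds for any function $Z$ with $F[Z]=0$ and $F[ZZ^\top]=I_q$.

\begin{theorem}\label{thm:finite}
Let the data be an $\eps$-corruption of $G$, where $H(G,F)\le Mr$. Put $\varphi=2(\sqrt{g/f}-1)\one\{Z\ne0\}$, and suppose that $\|\varphi-t^\top Z\|\le ar$ for some $t$. For $0<\tau\le1/r$ and $0<\beta\le1$, let
\[
\eta=\sqrt\beta+\sqrt{\Lambda(\beta\tau)}+\frac{\tau\eps}{r}+M^2\tau r+a\min\big\{1,\ \beta+\sqrt{\Lambda^*(\beta\tau)}\big\}.
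\]
Then $\hat t_\tau=t_G+\xi+\Delta$, where the following hold with a universal constant $C$.
\begin{enumerate}
\item The vector $t_G$ is nonrandom and $|t_G-t|\le ar$.
\item The vector $\xi$ is an average of i.i.d.\ centered functions of the $X_i$. For every matrix $B$,
\[
(\E|B\xi|^2)^{1/2}\le\sqrt{\tr(B^\top B)/n}+\|B\|_{\rm op}M\tau r^2 .
\]
\item $\E\min\{|\Delta|/r,\ |\Delta|^2/r^2\}\le C\eta/\gamma(\tau)$.
\end{enumerate}
Moreover, \eqref{eq:wlee} holds with probability at least $1-C\eta/\gamma(\tau)$.
\end{theorem}

When $a$ is small, only the average tail $\Lambda$ matters. The function $\psi$ may remove much of the variance of $v^\top Z$ in some directions, and these may span the whole space. The main step of the proof, Lemma~\ref{lem:key}, shows that such directions are too few to affect the risk.

\section{Examples}\label{sec:ex}

\subsection{Multivariate Normal and Other Exponential Families}

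Theorem~\ref{thm:finite} can be applied conditionally on a starting value computed from a small part of the data. This gives global results. Consider full exponential families, in their natural parametrization, whose standardized scores $Z_\theta$ satisfy
\begin{equation}\label{eq:subexp}
F_\theta\big[\exp(|v^\top Z_\theta|/L_0)\big]\le2\qquad\text{for all }n,\ \theta\text{ and }|v|=1,
\end{equation}
with a constant $L_0$. The normal model with unknown mean and covariance is an example, with $q=p(p+3)/2$. There $v^\top Z_\theta$ is a standardized polynomial of degree at most two in Gaussian variables.

\begin{corollary}\label{cor:exp}
Assume \eqref{eq:subexp}, $q/n\to0$ and $\eps\to0$. Let the data be i.i.d.\ from a law within total variation $\eps$ of $F_\theta$. There is an estimator for which $|I(\theta)^{1/2}(\hat\theta-\theta)|=O_p(r+\eps)$, uniformly over $\theta$ and over these laws. If $\eps=o(r)$, it also satisfies
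\[
\limsup_n\ \sup\ \E\min\big\{|I(\theta)^{1/2}(\hat\theta-\theta)|^2/r^2,\ L\big\}\le1\qquad\text{for every }L.
\]
If $\eps\neq o(r)$, no estimator has the last property.
\end{corollary}

\subsection{Measurements of Two Precisions}

Each observation is $N_q(\theta,\alpha I_q)$ with probability $\alpha\to0$, and $N_q(\theta,I_q)$ otherwise. Its type is recorded. Given the type, $Z$ is a standard normal vector multiplied by $\{\alpha(2-\alpha)\}^{-1/2}$ or by $(2-\alpha)^{-1/2}$. The precise observations thus carry half of the information.

Suppose that $q=o(n\alpha)$. The remainder in (A2) is $O(|t|^2/\sqrt\alpha)$, so (A2) holds. Also $F[|v^\top Z|]$ is bounded below, and (C1) is equivalent to $T\sqrt\alpha\to\infty$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:tails}, full efficiency is possible if and only if $\eps=o(r\sqrt\alpha)$.

For $r\sqrt\alpha\ll\eps\ll r$, Theorem~\ref{thm:exact} applies with $V=2$. Efficiency is lost long before the rate of convergence is affected.

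\subsection{Multinomial Model}

Take $q+1$ cells, parametrized by their probabilities, with $F$ uniform and $q^2=o(n)$. Then $|Z|=\sqrt q$ and $f_t=(1+t^\top Z)f$, so (A2) holds. Condition (C1) reduces to $\eps=o(r)$. However,
\[
\min\{1,\tau/\sqrt q\}\le\gamma(\tau)\le2\tau/\sqrt q ,
\]
where the upper bound comes from the direction of a single cell. Hence (C2), and with it full efficiency, holds if and only if $\eps=o(n^{-1/2})$.

\section{Conclusions}\label{sec:concl}

In a model that is differentiable in quadratic mean, the law of the score decides whether full efficiency survives contamination, in any dimension $q=o(n)$. Whenever it can survive, a weighted likelihood estimator based on half-spaces of scores achieves it.

Three matters are not settled here. We do not compute the minimax risk when \eqref{eq:gap} fails, nor when $\eps$ is of order $r$. The choice of $\tau$ uses upper bounds on $\eps$ and $\rho_n$. Finally, although $\Upsilon$ is convex, evaluating it requires a nonconcave maximization, and we make no claim of polynomial running time.

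\appendix
\section{Proofs}\label{sec:proofs}

Let $\chi(x)=x-\psi(x)$, so that $\chi'(x)=\tanh^2(x/\tau)$. We use the elementary bounds
\begin{gather}
x\psi(x)\ge\tfrac34\min\{x^2,\tau|x|\},\qquad \tfrac12x\psi(x)\le\Psi(x)\le x\psi(x),\label{eq:psi}\\
0\le\chi'\le|\psi|/\tau,\qquad|\chi(x)|\le|x|\min\{1,|x|/\tau\},\qquad|\chi'''|\le2/\tau^2.\label{eq:chi}
\end{gather}
Suprema over $v$ are over the unit ball unless stated otherwise, and $\sigma_i$ are independent random signs. By symmetrization, the expected supremum of a centered empirical process is at most twice that of its Rademacher version. By contraction, for fixed $z_i$ and $1$-Lipschitz functions $k_i$ vanishing at zero,
\begin{equation}\label{eq:contr}
\E\sup_v\Big|\sum_i\sigma_ik_i(v^\top z_i)\Big|\le2\Big(\sum_i|z_i|^2\Big)^{1/2}.
\end{equation}
See \citet[Lemma 6.3 and Theorem 4.12]{lt}.

\begin{lemma}[Tails of the score]\label{lem:tails}
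The ratio $\gamma(\tau)/\tau$ is nonincreasing, and
\[
\Lambda(\tau)\le2\Lambda^*(\tau/2),\quad\gamma(\tau)\ge1-\Lambda^*(\tau),\quad\gamma(\tau)\ge\tfrac12\min\{1,\tau\}\inf_{|v|=1}F[|v^\top Z|]^2 .
\]
Under (A2), $\Lambda^*(\delta/r)\to0$ for every $\delta>0$. Consequently (C1)--(C3) hold with $1/r$ in place of $T$.
\end{lemma}

\begin{proof}
The monotonicity and the second inequality are immediate. For $v$ uniform on the sphere and fixed $z$, the mean of $(v^\top z)^2\one\{|v^\top z|>|z|/(2\sqrt q)\}$ is at least $3|z|^2/(4q)$. This gives the first inequality. The third follows from Jensen's inequality, since $\min\{x^2,|x|\}$ dominates the convex function $x^2/(1+|x|)$.

On $\{t^\top Z<-4\}$, the bound $f_t\ge0$ gives
\[
2(\sqrt{f_t}-\sqrt f)-t^\top Z\sqrt f\ge\tfrac12|t^\top Z|\sqrt f .
\]
Taking $t=\pm Mrv$ yields $\Lambda^*(4/(Mr))\le8\omega_n(M)^2/M^2$.
\end{proof}

\begin{lemma}[Small residuals locate the estimator]\label{lem:det}
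For any $t^*$, let $\zeta=\sup_v|D(v;t^*)|/r$ and $d=|\hat t_\tau-t^*|/(2r)$. Then $\min\{d,d^2\}\le3\zeta/\gamma(\tau)$. If $\zeta\le\gamma(\tau)/200$, then \eqref{eq:wlee} holds.
\end{lemma}

\begin{proof}
Put $v_0=(t^*-\hat t_\tau)/(2r)$ and $y=v_0^\top Z$. Then
\[
D(v;\hat t_\tau)=D(v;t^*)+2rF[\psi(v^\top Z)y],\qquad\Upsilon(\hat t_\tau)\le\Upsilon(t^*)\le\zeta r .
\]
Let $k=\max\{1,d\}$ and $x=y/k$. Evaluating the objective at $v_0/k$ and using \eqref{eq:psi} gives
\[
2\zeta\ge(2k-1)F[x\psi(x)]\ge kF[x\psi(x)]\ge\tfrac34k(d/k)^2\gamma(\tau).
\]
Since $d^2/k=\min\{d,d^2\}$, the first claim follows.

Suppose that $\zeta\le\gamma(\tau)/200$. Then $k=1$ and $F[y\psi(y)]\le2\zeta$. Now let $x=v^\top Z$ with $|v|=1$. Monotonicity and concavity of $\psi$ on $[0,\infty)$ give
\[
8y\psi(x)\le x\psi(x)+8y\psi(8y)\le2\Psi(x)+64y\psi(y).
\]
The objective at $v$ is therefore at most
\[
33\zeta r-\tfrac12rF[\Psi(x)]\le r\{33\zeta-\tfrac3{16}\gamma(\tau)\}<0 .
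\]
It equals zero at the origin, so all maximizers are interior.
\end{proof}

Contraction alone would bound the next process by $Cr$. We gain a small factor by Gaussian smoothing, in the manner of \citet{cg}, using a perturbation that is much longer than $v$ when $\beta$ is small.

\begin{lemma}[The nonlinear part is negligible]\label{lem:key}
Let $0<\beta\le1$ and $\tau r\le1$. Let $W_i$ be i.i.d.\ with $\E W_1W_1^\top\preceq4I_q$ and $|W_1|\le\beta\tau\sqrt q$. Then, for a universal constant $C$,
\[
\E\sup_v\Big|\frac1n\sum_i\chi(v^\top W_i)-\E\chi(v^\top W_1)\Big|\le C\sqrt\beta\,r .
\]
\end{lemma}

\begin{proof}
By symmetrization and the oddness of $\chi$, it suffices to prove
\[
\E\sup_v\sum_i\sigma_i\chi(v^\top W_i)\le C\sqrt{\beta nq}.
\]

\textbf{Large eigenvalues.} Let $\Sigma=n^{-1}\sum_iW_iW_i^\top$. Write $W_i=W_i'+W_i''$, where $W_i''$ is the projection on the eigenspaces of $\Sigma$ with eigenvalues above $8$. Put $N=\sum|W_i|^2$ and $N''=\sum|W_i''|^2$. Then $\E N\le4nq$ and $\sup_v\sum(v^\top W_i')^2\le8n$.

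An eigenvalue $\lambda>8$ with unit eigenvector $e$ satisfies
\[
\lambda\le\tfrac12(\lambda-4)^2\le\tfrac12\{e^\top(\Sigma-\E\Sigma)e\}^2 .
\]
Summing over these eigenvalues gives
\[
\E N''\le\tfrac n2\E\tr\{(\Sigma-\E\Sigma)^2\}\le\tfrac12\E|W_1|^4\le2\beta^2\tau^2q^2\le2\beta^2nq .
\]
Condition on the $W_i$, and define
\[
\Phi_i(v)=\chi(v^\top W_i)-v^\top W_i''=v^\top W_i'-\psi(v^\top W_i).
\]
Replacing $\chi(v^\top W_i)$ by $\Phi_i(v)$ changes the expected supremum by at most $\sqrt{N''}$.

\textbf{Smoothing.} Let $\Gamma\sim N(0,I_q/(\beta q))$ and $\bar\Phi_i(v)=\E_\Gamma\Phi_i(v+\Gamma)$. The variable $y_i=\Gamma^\top W_i$ has variance $s_i^2=|W_i|^2/(\beta q)\le\beta\tau^2$. We have
\[
\bar\Phi_i(v)-\Phi_i(v)=k_i(v^\top W_i),\qquad k_i(x)=\E_\Gamma\chi(x+y_i)-\chi(x).
\]
Here $k_i(0)=0$ by oddness, and $|k_i'|\le s_i^2/\tau^2\le\beta$ by \eqref{eq:chi}. By \eqref{eq:contr}, replacing $\Phi_i$ by $\bar\Phi_i$ costs at most $2\beta\sqrt N$.

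\textbf{The smoothed process.} The Kullback--Leibler divergence of the law of $v+\Gamma$ from that of $\Gamma$ is at most $\beta q/2$. The variational formula for this divergence gives
\[
\E_\Gamma h(v+\Gamma)\le\beta q/2+\log\E_\Gamma e^{h(\Gamma)} .
\]
Apply it to $h=\lambda\sum\sigma_i\Phi_i-\frac12\lambda^2\sum\Phi_i^2$ with $\lambda>0$. Since $\E_\sigma e^h\le1$, the logarithm has nonpositive mean. Optimizing over $\lambda$ yields
\[
\E_\sigma\sup_v\sum_i\sigma_i\bar\Phi_i(v)\le\sqrt{\beta qV_0},\qquad V_0=\sup_v\E_\Gamma\sum_i\Phi_i(v+\Gamma)^2 .
\]
To bound $V_0$, put $x_i=v^\top W_i$ and write
\[
\Phi_i(v+\Gamma)=v^\top W_i'-\psi(x_i)-\Gamma^\top W_i''+\{\chi(x_i+y_i)-\chi(x_i)\}.
\]
By \eqref{eq:chi}, the last term is at most $|y_i|(|\psi(x_i)|+|y_i|)/\tau$ in absolute value. Its mean square is thus at most $2\beta\psi(x_i)^2+6|W_i|^2/q$. Therefore
\[
V_0\le4\Big\{8n+3U+\frac{N''}{\beta q}+\frac{6N}q\Big\},\qquad U=\sup_v\sum_i\psi(v^\top W_i)^2 .
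\]
The function $\psi^2$ is $2\tau$-Lipschitz, so symmetrization and \eqref{eq:contr} give $\E U\le4n+16\tau\sqrt{nq}\le20n$. Hence $\E V_0\le Cn$. Taking expectations in $\sqrt{N''}+2\beta\sqrt N+\sqrt{\beta qV_0}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $t_G=F[\varphi Z]$. Then $t_G^\top Z$ is the orthogonal projection of $\varphi$ on the span of $Z$. Hence $|t_G-t|\le ar$ and $\|\varphi-t_G^\top Z\|\le ar$.

Let $K=\beta\tau\sqrt q$ and $\Omega=\{f>0,\ g\le4f\}$. Outside $\Omega$ we have $\sqrt g-\sqrt f\ge\sqrt g/2$, so $G(\Omega^c)\le M^2r^2$. Let $G_n$ be the empirical law of the $X_i$, and put
\[
W=Z\one_\Omega\one\{|Z|\le K\},\qquad \tilde W=Z\one_\Omega\one\{|Z|>K\},\qquad\xi=(G_n-G)[W].
\]
Then $G[WW^\top]\preceq4I_q$. Claim 2 follows from the triangle inequality
\[
G[|BW|^2]^{1/2}\le F[|BW|^2]^{1/2}+\tfrac12\|B\|_{\rm op}K\,H(G,F).
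\]
By Lemma~\ref{lem:det} with $t^*=t_G+\xi$, and Markov's inequality, it remains to show that $\E\sup_v|D(v;t^*)|\le C\eta r$.

Write $h_v=\psi(v^\top Z)$. Replacing the $Y_i$ by the $X_i$ changes the expected supremum by at most $2\tau\eps$. After this replacement, $D(v;t^*)$ equals
\begin{align*}
&\big\{G[h_v]-F[h_v(1+t_G^\top Z)]\big\}+(G_n-G)[h_v\one_{\Omega^c}]+(G_n-G)[\psi(v^\top\tilde W)]\\
&\qquad-(G_n-G)[\chi(v^\top W)]+F[\chi(v^\top Z)\,\xi^\top Z].
\end{align*}
The linear term $v^\top\xi$ has cancelled. We bound the five terms in turn.

For the first, use $g-f=2\sqrt f(\sqrt g-\sqrt f)+(\sqrt g-\sqrt f)^2$ and the orthogonality of $\varphi-t_G^\top Z$ to $Z$. The term equals
\[
-F\big[\chi(v^\top Z)(\varphi-t_G^\top Z)\big]+\int h_v(\sqrt g-\sqrt f)^2 .
\]
By \eqref{eq:chi}, its absolute value is at most $ar\min\{1,\beta+\sqrt{\Lambda^*(\beta\tau)}\}+\tau M^2r^2$.

The second term has expected supremum at most $2\tau M^2r^2$. For the third, symmetrization and \eqref{eq:contr} give $8r\sqrt{\Lambda(\beta\tau)}$. For the fourth, Lemma~\ref{lem:key} gives $C\sqrt\beta\,r$.

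Split the fifth term according to $|Z|$. By Cauchy--Schwarz, the part on $\{|Z|>K\}$ is at most $F[(\xi^\top Z)^2\one\{|Z|>K\}]^{1/2}$. Since $\E(\xi^\top z)^2\le4|z|^2/n$, its mean is at most $2r\sqrt{\Lambda(\beta\tau)}$. For $|z|\le K$, the bound $K^2\le n$ gives
\[
\E(\xi^\top z)^4\le\frac{48|z|^4}{n^2}+\frac{16K^4|z|^2}{n^3}\le\frac{64K^2|z|^2}{n^2}.
\]
Also $|\chi(x)|\le\tau^{-1/2}|x|^{3/2}$. By H\"older's inequality, the part on $\{|Z|\le K\}$ is at most
\[
\tau^{-1/2}F\big[(\xi^\top Z)^4\one\{|Z|\le K\}\big]^{1/4},
\]
uniformly in $v$. Its mean is at most $\tau^{-1/2}(64\beta^2\tau^2r^4)^{1/4}\le3\sqrt\beta\,r$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}--\ref{thm:exact}]
Fix $M$. If $|t|\le Mr$ and $H(G,F_t)\le\rho_nr$, Theorem~\ref{thm:finite} applies with $a=\rho_n+\omega_n(M)$ and with $M+a$ in place of $M$. Take $\tau=\delta_nT$ and $\beta=\delta_n^2$, where $\delta_n\to0$ does not depend on $M$. Then $\tau r\le\delta_n$ and $\tau\eps/r\le\delta_n$, and
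\[
\E|t_G+\xi-t|^2\le\{1+a^2+o(1)\}r^2 .
\]
The loss is truncated, so $\Delta$ contributes nothing in the limit once $\eta/\gamma(\tau)\to0$.

\textbf{Theorem~\ref{thm:main}, (iii) implies (ii).} By (A2), (C1) and a diagonal argument, we can choose $\delta_n\to0$ such that eventually
\[
\rho_n\le\delta_n,\qquad\omega_n(1/\delta_n)\le\delta_n,\qquad\Lambda(\delta_n^3T)\le\delta_n^2 .
\]
Then $\eta=O(\delta_n)$, and (C2) gives $\eta/\gamma(\tau)\to0$. That (ii) implies (i) is trivial.

\textbf{Theorem~\ref{thm:beran}.} Under (C3), choose $\delta_n\to0$ with $\Lambda^*(\delta_n^3T/2)\le\delta_n^2$ eventually. Lemma~\ref{lem:tails} gives $\eta\to0$ and $\gamma(\tau)\to1$, while $a\to\rho$.

\textbf{Theorem~\ref{thm:exact}.} Here $T=r/\eps\to\infty$. Let $A=\{|Z|>T\sqrt q\}$, so that $J=F[ZZ^\top\one_{A^c}]$. Since $F(A)\le T^{-2}$, we have $F[|v^\top Z|\one_A]\le1/T$ for unit $v$. Hence $F[|v^\top Z|\one_{A^c}]$ is bounded below, and eventually $c_0I_q\preceq J\preceq I_q$ for some $c_0>0$. Also $\mu=F[Z\one_{A^c}]/F(A^c)$ satisfies $|\mu|\to0$. Define
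\[
\tilde J=J-F(A^c)\mu\mu^\top,\qquad\tilde Z=\tilde J^{-1/2}(Z-\mu)\one_{A^c}.
\]
Then $\tilde Z$ is centered and isotropic, and $F[|v^\top\tilde Z|]$ is bounded below over unit $v$. Since $|\tilde Z|\le C(|Z|+1)\one_{A^c}$, condition \eqref{eq:gap} implies (C1) for $\tilde Z$.

On $A^c$ we have $t^\top Z=(\tilde J^{1/2}t)^\top\tilde Z+t^\top\mu$. Theorem~\ref{thm:finite} therefore applies to $\tilde Z$, with target $\tilde J^{1/2}t$ and $a=\rho_n+\omega_n(M)+M|\mu|\to0$. Let $\delta_n\ge1/T$ tend to zero slowly. Then $\eta\to0$, and $\gamma(\tau)$ is bounded below by Lemma~\ref{lem:tails}. Estimate $t$ by $\tilde J^{-1/2}\hat t_\tau$. Claim 2 with $B=\tilde J^{-1/2}$ bounds the risk by $q^{-1}\tr\tilde J^{-1}+o(1)\to V$.
\end{proof}

We turn to the lower bounds. Write $[x]_c=\max\{-c,\min\{x,c\}\}$. By Lemma~\ref{lem:tails}, there is $c=c_n\to0$ such that
\begin{equation}\label{eq:clip}
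\sup_{|t|\le Mr}\big\|t^\top Z-[t^\top Z]_c\big\|=o(r)\qquad\text{for every }M .
\end{equation}
For $m\ge1$, let $S\in\mathbb R^q$ have independent coordinates with density proportional to $\cos^2(\pi\sqrt n\,x/(2m))$ on $[-m/\sqrt n,m/\sqrt n]$. Then $|S|\le mr$ and $\E SS^\top\preceq(m^2/n)I_q$. The Fisher information of this prior is $n\pi^2m^{-2}I_q$.

The next lemma combines the van Trees inequality \citep{gl} with the usual two-point argument for contamination \citep{hs,cgr}.

\begin{lemma}[Concealing part of the score]\label{lem:low}
Assume (A2). Fix $m\ge1$, $b\ge0$ and $M\ge m+b$, and let $v=v_n$ be a unit vector. For $s$ in the support of $S$ and $\sigma=\pm1$, let $j_s$ and $h_{s,\sigma}$ be functions bounded by $c$ such that:
\begin{enumerate}[label=(\alph*)]
\item $|j_s-j_{s'}|\le|Z|\,|s-s'|$;
\item $|h_{s,\sigma}|\le e$ for a single function $e$ with $F[e]\le\eps/2$;
\item $\|j_s+h_{s,\sigma}-(s+\sigma brv)^\top Z\|\le a_nr$, where $a_n$ is bounded.
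\end{enumerate}
Put $J_*=\E\,F[\nabla j_S\nabla j_S^\top]$. There is $\rho_n=a_n+o(1)$ such that, for large $n$, every estimator satisfies
\[
R_n(\hat t;M,\rho_n)\ge b^2+\frac{1-2c}q\tr\big\{(J_*+\pi^2m^{-2}I_q)^{-1}\big\}.
\]
\end{lemma}

\begin{proof}
A bar denotes centering under $F$. Let $t=s+\sigma brv$, $k=\bar j_s+\bar h_{s,\sigma}$ and $dG=(1+k)\,dF$. We have $|k|\le4c$, $\|k\|=O(r)$ and $|2(\sqrt{1+k}-1)-k|\le k^2$. Hence
\begin{equation}\label{eq:close}
H(G,F_t)\le a_nr+\|k^2\|+r\omega_n(M)=\{a_n+o(1)\}r .
\end{equation}
Let $e_1=e+F[e]$, and draw the data independently from the $F$-density
\[
p_s=(1-\eps)(1+\bar j_s+e_1)+\eps-(1-\eps)F[e_1].
\]
Since $\bar h_{s,\sigma}\le e_1$ and $F[e_1]\le\eps$, we have $p_s\ge(1-\eps)(1+k)$. Thus $p_s$ is a Huber mixture around $G$, and it does not depend on $\sigma$. Also $p_s\ge(1-\eps)(1-2c)$, so its Fisher information is at most $F[\nabla j_s\nabla j_s^\top]/(1-2c)$.

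Project $\hat t$ on the ball of radius $Mr$. This does not increase the loss and makes the truncation inactive. Take $s=S$ and an independent random sign $\sigma$. Then $\E|\hat t-t|^2=b^2r^2+\E|\hat t-S|^2$.

Let $U$ be the gradient in $s$ of the joint log-density of $S$ and the data. Integration by parts, justified by (a), gives $\E(\hat t-S)U^\top=I_q$. Moreover,
\[
\E UU^\top\preceq n(J_*+\pi^2m^{-2}I_q)/(1-2c).
\]
The matrix Cauchy--Schwarz inequality gives $\E(\hat t-S)(\hat t-S)^\top\succeq(\E UU^\top)^{-1}$. Take traces.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}--\ref{thm:exact}]
We apply Lemma~\ref{lem:low} in two ways. When one of (C1)--(C3) fails, we pass to a subsequence witnessing the failure. By Lemma~\ref{lem:tails}, $T=r/\eps$ eventually along it.

\textbf{Concealing information.} Let $A=\{|Z|>\delta T\sqrt q\}$, $0\le\lambda\le1$, $k\ge1$ and $\ell=km|Z|/\sqrt n$. Take
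\[
b=0,\qquad h_s=\lambda\one_A[s^\top Z]_{\min\{c,\ell\}},\qquad j_s=[s^\top Z]_c-h_s,\qquad e=\lambda\ell\one_A .
\]
Then (a) holds, and (c) holds with $a_n\to0$ by \eqref{eq:clip}. Condition (b) reads
\begin{equation}\label{eq:budget}
\lambda km\,F[|Z|\one_A]\le\eps\sqrt n/2 .
\end{equation}
The gradient $\nabla j_s$ is $Z$ times a factor between $0$ and $1-\lambda\one_A\one\{|s^\top Z|<\ell\}$. For fixed $Z\neq0$, Chebyshev's inequality gives $\Pr(|S^\top Z|\ge\ell)\le k^{-2}$. Therefore
\[
J_*\preceq I_q-\lambda(1-k^{-2})F[ZZ^\top\one_A].
\]

Suppose that (C1) fails, so that $\Lambda(\delta T)\ge\kappa>0$ for some $\delta\le1$. Since $F[|Z|\one_A]\le\sqrt q/(\delta T)=\eps\sqrt n/\delta$, the choice $k=2$, $\lambda=\delta/(4m)$ satisfies \eqref{eq:budget}. Using $\tr B^{-1}\ge q^2/\tr B$ for positive definite $B$, we obtain a sequence $\rho_n\to0$ with
\[
R(\hat t;\rho_n)\ge\Big(1-\frac{3\delta\kappa}{16m}+\frac{\pi^2}{m^2}\Big)^{-1}.
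\]
This exceeds $1$ for a large fixed $m$.

For Theorem~\ref{thm:exact}, take $\delta=1$. For every $\delta'\in(0,1)$,
\[
F[|Z|\one_A]\le\frac{\sqrt q}T\{\Lambda(T)-\Lambda(T/\delta')+\delta'\}.
\]
By \eqref{eq:gap}, $F[|Z|\one_A]=o(\eps\sqrt n)$. Thus $\lambda=1$ and $k=m$ eventually satisfy \eqref{eq:budget}, and $J_*\preceq J+m^{-2}I_q$. Since $J\succeq c_0I_q$, the risk is at least $V/\{1+11/(c_0m^2)\}$. Choose $\rho_n\to0$ which, for each integer $m$, eventually exceeds the sequence supplied by Lemma~\ref{lem:low}. Letting $m\to\infty$ gives $R\ge V$.

\textbf{Concealing a shift.} Let $x=v^\top Z$, and let $y$ be a function with $|y|\le|x|$ and $brF[|y|]\le\eps/2$. Take
\[
j_s=[s^\top Z]_c,\qquad h_{s,\sigma}=\sigma[bry]_c,\qquad e=br|y| .
\]
Then $J_*\preceq I_q$, and $a_n=b\|x-y\|+o(1)$ by \eqref{eq:clip}. The asymptotic risk is at least $b^2+(1+\pi^2/m^2)^{-1}$.

Taking $y=0$, $b\uparrow\rho$ and $m\to\infty$ proves $R(\hat t;\rho)\ge1+\rho^2$.

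Suppose that (C2) fails. Then there are $\delta_n\to0$, a constant $L>0$ and unit vectors $v$ with $F[\min\{x^2,\delta_nT|x|\}]\le L\delta_n$. For $y=x\one\{|x|>\delta_nT\}$, this gives $F[|y|]\le L\eps/r$ and $\|x-y\|^2\le L\delta_n$. Take $b=1/(2L)$. Then $\rho_n\to0$, and the risk exceeds $1$ for a large fixed $m$. This completes the proof of Theorem~\ref{thm:main}.

Finally, suppose that (C3) fails, so that $F[x^2\one\{|x|>\delta T\}]\ge\kappa>0$ for some unit vectors $v$. Let $\lambda=\min\{1,\delta/(4\rho)\}$ and $y=\lambda x\one\{|x|>\delta T\}$. Then $F[|y|]\le\lambda\eps/(\delta r)$, so any $b\le2\rho$ is allowed. Also $\|x-y\|^2\le1-\lambda\kappa$. Choose $b\in(\rho,2\rho]$ with $b\sqrt{1-\lambda\kappa}<\rho$. Letting $m\to\infty$ gives $R(\hat t;\rho)\ge1+b^2>1+\rho^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Constants may now depend on $L_0$. At any starting value, $f_t/f=e^{t^\top Z}/F[e^{t^\top Z}]$. By \eqref{eq:subexp} and Taylor's formula, for $|t|$ below a constant,
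\[
\big\|2(\sqrt{f_t/f}-1)-t^\top Z\big\|+F\big[|f_t/f-1-t^\top Z|\big]\le C|t|^2,
\]
and the covariance of $Z$ under $F_t$ is within $C|t|$ of $I_q$ in operator norm. The Fisher norms at $0$ and at $t$ thus agree up to a factor $1+O(|t|)$. Bounded fourth moments give $\Lambda(\tau)\le C/\tau^2$, and bound $F[|v^\top Z|]$ and $\gamma(1)$ below.

It follows that the total variation distance between $F$ and $F_t$ is at least $c_1\min\{1,|t|\}$ for some $c_1>0$. For small $t$ this comes from the expansion. It extends to all $t$ because, by monotone likelihood ratio, the distance increases along rays.

\textbf{Starting value.} Use the first $n_0=\lceil n\sqrt r\rceil$ observations. Following \citet{yatracos}, let $\tilde\theta$ minimize, to within $1/n$, the largest difference between empirical and model probabilities over half-spaces of the sufficient statistic. By the Vapnik--Chervonenkis inequality \citep[Chapters 3--4]{dl}, the expected uniform deviation of the empirical probabilities is at most $C\sqrt{q/n_0}\le Cr^{3/4}$.

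The sets $\{f_\theta>f_{\theta'}\}$ are such half-spaces. Hence $F_{\tilde\theta}$ is within total variation $O_p(r^{3/4}+\eps)$ of $F_\theta$, and the local parameter of $\theta$ at $\tilde\theta$ satisfies $|t|=O_p(r^{3/4}+\eps)$.

\textbf{Update.} Conditionally on $\tilde\theta$, apply Theorem~\ref{thm:finite} to the remaining $n(1-o(1))$ observations. Take $G=F_\theta$ and
\[
\tau=\max\big\{1,\min\{r^{-1/4},\sqrt{r/\eps}\}\big\},\qquad\beta=\tau^{-2/3}.
\]
We may take $ar\le C|t|^2$ and $Mr\le C|t|$. Then $M\tau r=o_p(1)$, $|t_G-t|=O_p(r^{3/2}+\eps^2)$, and
\[
\eta=O_p\big(\tau^{-1/3}+\tau\eps/r+r^{1/4}\big).
\]
This is always $O_p(1+\eps/r)$, and it is $o_p(1)$ when $\eps=o(r)$. Since $\gamma(\tau)\ge\gamma(1)$, both positive assertions hold for $\hat\theta=\tilde\theta+I(\tilde\theta)^{-1/2}\hat t_\tau$.

\textbf{Necessity.} Suppose that $\eps\ge2c_2r$ along a subsequence, with $0<c_2\le1$. Use the construction for the failure of (C1) at contamination level $c_2r$, with $\delta=c_2/2$. This is allowed because $\Lambda(1/2)\ge3/4$. Choose the clipping level $c=\sqrt r$. By \eqref{eq:subexp}, the errors in \eqref{eq:clip} and \eqref{eq:close} are $O(r^2)$. The law of the data is therefore within total variation $c_2r+O(r^2)\le\eps$ of $F_t$ itself, and the risk exceeds $1$ in the limit.
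\end{proof}

\end{document}
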